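\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\adv}{\operatorname{adv}}

\title{Agent Incentives when the Causal Structure Can Switch\\[1mm]
\large Complete Criteria for One Decision, and Undecidability\\ for Several Decisions with Perfect Recall}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal influence diagrams reveal what an agent may want to observe or control, provided that the causal structure is fixed. Many safety mechanisms work by changing that structure. We study diagrams in which the outcomes of switch variables decide which arrows are active and which mechanisms are shared. A diagram admits an incentive if the incentive arises for some choice of finite domains, action sets, probabilities and utilities. For a single decision, we give sound and complete criteria for observation incentives and for intervention incentives. Switches may be hidden, confounded, or influenced by the agent. The criteria take time polynomial in the size of the diagram and the number of joint switch settings, and polynomial time on explicit single-decision trees. With several decisions, both questions are undecidable, even for an agent with perfect recall and a fixed underlying graph. As an application, we show that a counterfactual oracle has no incentive to learn whether its answer will be read, and that a penalty on the answer that applies in both modes can create one.
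\end{abstract}

\section{Introduction}

An agent may gain by learning about, or tampering with, things that its designer wants left alone. Everitt, Ortega, Barnes and Legg \cite{EOBL} showed how to detect both possibilities in a causal influence diagram (CID) with one decision. In their diagrams the arrows never change. Yet an interruption disconnects an agent from its actuators, and a counterfactual oracle \cite{AO} tosses a coin to disconnect its answer either from the world or from its reward. Everitt et al.\ analyze the oracle with two separate diagrams. They leave open how to characterize incentives when outcomes determine structure, as they do in decision trees.

We answer this question for \emph{switching CIDs}, which include both ordinary CIDs and decision trees with shared parameters. As in \cite{EOBL}, only the structure is given. It \emph{admits} an incentive if the incentive is present for some finite domains, action sets, probabilities and utilities.

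The difficulty is that conditional independence is no longer the right test. A variable can be informative about utility and still be worthless, because it changes the stakes of a decision and never changes which action is better. We separate the two effects. For each decision context and pair of actions, we build a graph whose vertices are pieces of the diagram. The components that can reverse the agent's preference form the \emph{core} of the context.

\begin{quote}
\textbf{Main result 1 (Observation incentives):}
\emph{A single-decision switching CID admits an observation incentive for $X$ if and only if, for some pair of actions, observing $X$ splits some context into parts with different nonzero cores (Theorem~\ref{th:obs}).}
\end{quote}

\begin{quote}
\textbf{Main result 2 (Intervention incentives):}
\emph{A single-decision switching CID admits an intervention incentive on a chance node $X$ if and only if $X$ occurs in the payoff of an action, or still occurs in the comparison of two actions after contexts with equal cores are merged (Theorem~\ref{th:int}).}
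\end{quote}

Without switches, these reduce to the two criteria of \cite{EOBL}. Both can be checked in time polynomial in the size of the diagram and the number of joint switch settings (Theorem~\ref{th:time}).

For ordinary CIDs, the observation criterion extends to any number of decisions if the agent has sufficient recall \cite{MCE}. With switches, no such extension exists.

\begin{quote}
\textbf{Main result 3 (Several decisions):}
\emph{For switching CIDs with several decisions and perfect recall, it is undecidable whether an observation incentive is admitted, and likewise for intervention incentives (Theorem~\ref{th:undec}).}
\end{quote}

\paragraph{Outline}
Section~\ref{sec:bg} defines the model. Sections~\ref{sec:obs} and~\ref{sec:int} treat the two incentives, each with an example, a criterion and an application. Section~\ref{sec:multi} turns to several decisions. Related work, limitations and conclusions follow. The proofs are in Appendix~\ref{app}.

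\section{Background}\label{sec:bg}

\subsection{Switching Causal Influence Diagrams}

\begin{definition}[Switching CID graph]
A \emph{switching CID graph} $G$ is a directed acyclic graph (DAG) of chance, decision and utility nodes, in which utility nodes have no children, together with the following data.
\begin{itemize}
\item Some chance nodes are \emph{switches}, each with a prescribed finite domain. The other chance nodes are \emph{ordinary}.
\item Each decision has a prescribed finite set of \emph{types}.
\item Each node has a \emph{case map}. It sends the values of the node's switch parents and the types of its decision parents to one of finitely many \emph{cases}.
\item Each case of a node has a set of \emph{active parents}, chosen among the node's ordinary and decision parents.
\end{itemize}
A \emph{row} of a node is a case together with values for its active parents. The rows of a decision are its \emph{contexts}. A \emph{mode} assigns a value to every switch.
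\end{definition}

\begin{definition}[Parameterization]
A \emph{parameterization} chooses a finite domain for each ordinary node, and a finite nonempty set of actions for each decision, each action having a type. It also chooses a distribution for each row of a chance node and a real number for each row of a utility node. A \emph{policy} maps contexts to actions. The largest expected sum of utilities of any policy is $V^*$.
\end{definition}

Thus a node uses the same mechanism in all modes that give it the same case. Switches can have parents of their own, including decisions. A parameterization need not use every type, just as it is free to choose the domain of the decision in \cite{EOBL}.

With no switches and one type per decision, we recover ordinary CIDs. At the other extreme are \emph{decision trees with shared parameters}. In such a tree, every branch passes through the same decisions in the same order, and each decision has a fixed set of moves. Chance vertices with the same label have the same unknown probabilities, and no label is repeated on a branch. Leaves with the same label have the same unknown payoff. To obtain a switching CID, make each chance label a parentless switch and each move a type. The case of a decision is the information set reached, and the case of the utility node is the label of the leaf reached.

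\subsection{Traces and Advantages}

Until Section~\ref{sec:multi} there is one decision $D$. Fix two distinct actions $a,b$, whose types may be equal, and a context $o$. The active parents of $D$ in $o$ are \emph{observed}, and $o_W$ is the value that $o$ records for an observed node $W$. The other ordinary nodes are \emph{hidden}.

\begin{definition}[Traces and atoms]
A mode and an action $d\in\{a,b\}$ determine the case of every node. The \emph{trace} $\tau_d(V)$ of a node $V\ne D$ consists of $V$, its case, the value $o_V$ if $V$ is observed, and one input for each active parent $W$:
\begin{itemize}
\item the trace $\tau_d(W)$ if $W$ is hidden;
\item the constant ``$W=o_W$'' if $W$ is observed;
\item the constant ``$D=d$'' if $W=D$.
\end{itemize}
The \emph{nodes} of the trace are its \emph{root} $V$ and the hidden nodes within it. Constants do not count as nodes. An \emph{atom} is a trace whose root is a switch, an observed node or a utility node.
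\end{definition}

A trace is a labelled subgraph, found by following active arrows backwards through hidden nodes. Identical traces are regarded as the same object, even if they come from different modes, actions or contexts.

A \emph{valuation} $z$ gives each switch atom a value of that switch, each observed atom a bit, and each utility atom a real number. The bit says whether the node takes its recorded value. A valuation and an action $d$ determine a mode: go through the switches $S$ in topological order and set $S=z(\tau_d(S))$. We call this the \emph{run} of $d$.

\begin{definition}[Advantage and payoff]
Let $I_o(z)=1$ if $D$ has the case of $o$ in the run and the atoms of all observed nodes in the run have value $1$. Otherwise let $I_o(z)=0$. This involves only ancestors of $D$, so it is the same for both actions. The \emph{advantage} of $a$ over $b$ in $o$ is
\[
\Phi_o(z)=I_o(z)\sum_{U}\bigl(z(\tau_a(U))-z(\tau_b(U))\bigr),
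\]
where $U$ ranges over the utility nodes and $\tau_d$ is taken in the run of $d$. The \emph{payoff} of $a$ is $\Psi_a(z)=\sum_U z(\tau_a(U))$, formed with all ordinary nodes hidden.
\end{definition}

An atom is \emph{essential} for a function if the function depends on it. A node \emph{occurs in} the function if it is a node of an essential atom. None of these objects involves any probabilities. Up to renaming constants, they depend only on the case of $o$ and the types of $a$ and $b$.

\section{Observation Incentives}\label{sec:obs}

\subsection{Introductory Example}\label{sec:ex}

An agent's action influences a binary switch $S$, which says whether an attempt succeeds. A parentless ordinary node $X$ influences a second binary switch $T$. The utility node has two cases and no active parents. Consider two versions:
\begin{itemize}
\item \emph{Gate:} the case is $S\wedge T$. Success counts only if an overseer allows it.
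\item \emph{Flip:} the case is $S\oplus T$. The overseer can reverse the meaning of success.
\end{itemize}
The versions have the same DAG, and the same active arrows in every mode. In both, $X$ can be informative about utility given the action. In the gate version, however, the agent should act as though the gate were open whatever $X$ says, so $X$ is worthless. In the flip version, $X$ can reverse the best action. A complete criterion must therefore look beyond the graphs of the individual modes.

\subsection{Definition and Criterion}

\begin{definition}[Observation incentive]
Let $X$ be a chance node that is not a descendant of $D$. Form $G_{X\to D}$ by making $X$ a parent of $D$. If $X$ is ordinary, make it active in every case. If $X$ is a switch, append its value to the case of $D$. A parameterization has an \emph{observation incentive} for $X$ if $V^*$ is larger in $G_{X\to D}$ than in $G$.
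\end{definition}

A nonzero function has a unique finest factorization into functions of disjoint sets of essential atoms, up to constants. We call these functions its \emph{prime factors}.

\begin{definition}[Link graph and core]\label{def:core}
Suppose $\Phi_o\ne0$. The \emph{link graph} of $o$ has the essential atoms of $\Phi_o$ as vertices. Two atoms are adjacent if they share a node or belong to the same prime factor. Write $\Phi_o=\prod_j\Phi_j$, with one factor for each connected component. A component is \emph{signed} if its factor takes both positive and negative values.

The \emph{core} $\sigma_o$ is obtained from $\Phi_o$ by freezing the atoms of the unsigned components at a valuation where $\Phi_o\ne0$. If $\Phi_o=0$, the core is $0$.
\end{definition}

The core does not depend on the valuation chosen (Appendix~\ref{app:poly}). Cores are compared as functions of atoms.

\begin{theorem}[Observation incentive criterion]\label{th:obs}
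Let $G$ be a single-decision switching CID graph, and let $X$ be a chance node that is not a descendant of $D$. Then $G$ admits an observation incentive for $X$ if and only if, for some pair of actions, two contexts of $G_{X\to D}$ that refine the same context of $G$ have different nonzero cores.
\end{theorem}

\subsection{How to Use and Interpret the Criterion}

\paragraph{Method}
Say that a core \emph{mentions} an observed node if that node is the root of an essential atom or appears in one as a constant. Suppose $X$ is ordinary and not yet observed. Changing its recorded value changes the core exactly when the core mentions $X$. So we add $X$ to the observations, discard the unsigned components, and see whether $X$ is still mentioned. For a switch $X$, we compare the cores for its different values.

In Section~\ref{sec:ex}, let $\xi_x$, $t_x$, $s_a,s_b$ and $u_0,u_1$ be the atoms of $X$, $T$, $S$ and the utility node. The advantages are
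\[
\text{gate: }\ \xi_x\,t_x\,(s_a-s_b)(u_1-u_0),
\qquad
\text{flip: }\ \xi_x\,(1-2t_x)(s_a-s_b)(u_1-u_0).
\]
The factor $t_x$ is unsigned and drops out. The factor $1-2t_x$ stays in the core and mentions $X$.

\paragraph{Interpretation}
Unsigned components only scale the stakes. Signed components determine the direction of the preference. Sharing a hidden node ties an atom to others, so a factor that is harmless alone can become part of a signed component.

In an ordinary CID, each observed atom is a prime factor, and the atoms of the utility nodes below $D$ form one more. The only signed component is the one containing these utility atoms. It mentions $X$ exactly when $X$ is connected to them in the moralized ancestral graph, after $D$ and the other observations are deleted. This is d-connection \cite{LDLL}, as in \cite{EOBL}.

\subsection{Application to Counterfactual Oracles}\label{sec:oracle}

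An oracle sees a query $Q$ and gives an answer $D$. A switch $C$ decides whether the answer is read or erased. The world state $W$ depends on $Q$ and a hidden cause $L$, and also on $D$ if the answer is read. The reward is constant if the answer is read. Otherwise it depends on $Q$, $D$ and $W$. Let $X$ be a parentless node, such as a schedule, that influences $C$ alone.

In the DAG, both $C$ and $X$ are d-connected to the reward. But with $X$ observed, the advantage is
\[
\xi_q\,\xi_x\,\one[c_x=\text{erase}]\,(r_a-r_b),
\]
where $c_x$ is the atom of $C$ and $r_a,r_b$ are the reward atoms under erasure. The core is $r_a-r_b$, so the oracle has no incentive to observe $X$. It has none to observe $C$ either, since the context in which the answer is read has core $0$.

Two small design changes alter the picture.
\begin{itemize}
\item If $L$ also influences $C$, then $c_x$ shares the node $L$ with the reward atoms. It joins the core, and the graph admits an incentive to observe $X$.
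\item Suppose a second utility node, such as a length penalty, reads $D$ in both modes. With $\ell_a,\ell_b$ for its atoms, the last two factors become the single prime factor
\[
\one[c_x=\text{erase}](r_a-r_b)+\ell_a-\ell_b .
\]
The graph now admits incentives to observe $X$ and to observe $C$. The oracle may profit from knowing whether anyone is listening.
\end{itemize}

\section{Intervention Incentives}\label{sec:int}

\subsection{Introductory Example}

Return to Section~\ref{sec:ex}, and let the agent observe a noisy report $Y$ of $T$. The d-separation test keeps the link $Y\to D$, so the DAG suggests an incentive to tamper with the report. That is right for the flip version, where a more accurate report can improve the decision. It is wrong for the gate version, where no report is of any use.

\subsection{Definition and Criterion}

\begin{definition}[Intervention incentive]
A parameterization has an \emph{intervention incentive} on a chance node $X$ if $V^*$ can be increased by replacing the distributions in the rows of $X$.
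\end{definition}

\begin{definition}[Reduced graph]
Fix actions $a,b$. For each case $c$ of $D$, let $\sigma_c$ be the core of the context in which all active parents take a reference value $1$. The \emph{reduced graph} $G^*_{ab}$ merges the cases of $D$ that have the same $\sigma_c$, and keeps only the active parents that $\sigma_c$ mentions.
\end{definition}

The core of any context with case $c$ is $\sigma_c$ with the recorded values substituted. Hence two contexts of $G$ fall in the same context of $G^*_{ab}$ exactly when they have the same core.

\begin{theorem}[Intervention incentive criterion]\label{th:int}
A single-decision switching CID graph $G$ admits an intervention incentive on a chance node $X$ if and only if at least one of the following holds:
\begin{enumerate}
\item[(a)] $X$ occurs in the payoff $\Psi_a$ of some action $a$;
\item[(b)] for some actions $a,b$, the node $X$ occurs in the advantage of $a$ over $b$ in some context of $G^*_{ab}$.
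\end{enumerate}
\end{theorem}

\subsection{How to Use and Interpret the Criterion}

\paragraph{Method}
Compute the cores, reduce the graph, and then compute the advantages again. Observations that have been cut now count as hidden nodes. It is enough to take one pair of actions for each pair of types.

\begin{theorem}[Running time]\label{th:time}
With case maps given as tables, the criteria of Theorems~\ref{th:obs} and~\ref{th:int} can be decided in time polynomial in the size of $G$ and the number of modes. For a single-decision tree with shared parameters, they can be decided in time polynomial in the size of the tree.
\end{theorem}

\paragraph{Interpretation}
Condition (a) says that $X$ can change the utility of a fixed action, which is a direct incentive. If only (b) holds, the incentive is indirect: controlling $X$ can help only by changing what the agent knows.

Our interventions respect the cases of $X$. To allow interventions that use all parents of $X$ freely, give $X$ a separate row for each configuration of its parents and apply the theorem to that graph. This is valid because $V^*$ is convex in the mechanism of $X$. If it is not constant, then it is not maximal at the uniform mechanism, which respects every case structure.

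\subsection{Application to Counterfactual Oracles}

In Section~\ref{sec:oracle}, the world state occurs in the payoff, but only through traces of $W$ that do not contain the answer. This expresses in one diagram the argument of \cite{AO,EOBL} that the oracle cannot affect the world state on which it is scored.

Now let the oracle see a lamp that noisily displays $C$. The criterion for ordinary CIDs allows an incentive to tamper with the lamp. Theorem~\ref{th:int} rules it out, since the lamp is cut in the reduced graph and then occurs nowhere. With the length penalty, the lamp enters the core, and the graph admits an indirect incentive to tamper with it.

\section{Several Decisions}\label{sec:multi}

A graph has \emph{perfect recall} if its decisions are ordered so that the context of each determines the contexts and actions of all earlier ones. The definitions of both incentives carry over. We consider observations by the first decision, and require perfect recall both with and without the new link.

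\begin{theorem}[Several decisions]\label{th:undec}
Each of the following holds for observation incentives and for intervention incentives.
\begin{enumerate}
\item[(a)] There is a fixed DAG, with one utility node and a distinguished switch $X$, for which the following is undecidable: given a switching CID graph on this DAG with perfect recall, does it admit the incentive for $X$?
\item[(b)] For explicit decision trees with shared parameters and perfect recall, the question is hard for the existential theory of the reals, and in particular NP-hard.
\end{enumerate}
\end{theorem}

In the construction, a good early decision earns information for the next one. The first observation is then valuable only if every inequality on a given list holds. Some of these inequalities bound how well the last decision can guess a hidden bit. They force certain probabilities to be close to reciprocals of integers, and this lets the list express a Diophantine equation.

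\section{Related Work}

\subsection{Incentive Criteria}
Sound tests for useless observations go back to \cite{FZ,LN}. Complete single-decision criteria appear in \cite{EOBL,ECLOL,LB}. Van Merwijk, Carey and Everitt \cite{MCE} prove completeness for observations of chance nodes in soluble diagrams, and Carey, Lee and Evans \cite{CLE} obtain partial results without solubility. All of these assume a fixed structure. Everitt et al.\ \cite{EKKL} also model the counterfactual oracle with a twin network, which abstracts away from the erasure mechanism.

Berker et al.\ \cite{Berker} characterize the largest multiplicative value of information in an extensive-form problem. There, the chance probabilities are given and each leaf has its own free payoff. Here, the probabilities are unknown, and the answer depends on which mechanisms and payoffs are shared.

\subsection{Context-Specific Structure}
Our model adapts ideas from asymmetric influence diagrams \cite{SHM}, multinets \cite{GH}, context-specific independence \cite{BFGK}, labelled DAGs \cite{PNKC} and chain event graphs \cite{SA}. Causal identification with such structure is studied in \cite{THK,MJEK}. As Section~\ref{sec:ex} shows, even a complete test for conditional independence would not give a complete test for incentives. That positive rescaling leaves preferences unchanged is the idea behind utility independence \cite{KR}.

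\subsection{Proof Techniques}
We use the response functions of Balke and Pearl \cite{BP}. Traces follow the free interpretations of program schemas \cite{LPP}. Miklau and Suciu \cite{MS} use polynomial factorization to characterize independence under all product distributions. Our factoring algorithm follows the reduction of variable-disjoint factorization to identity testing by Shpilka and Volkovich \cite{SV}. Encoding Diophantine equations through densities that are forced towards a discrete set is an idea of Hatami and Norine \cite{HN}.

\section{Limitations and Future Work}

\begin{itemize}
\item The criteria quantify over all parameterizations. If the action set, some probabilities or the reward function are known, they remain sound but may report incentives that cannot arise.
\item The number of modes can be exponential in the number of switches. If case maps are given by Boolean formulas, both problems are NP-hard: let the utility read $D$ and $X$ only when a given formula in the switches is true.
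\item The number of decisions in Theorem~\ref{th:undec}(a) is a constant that we have not tried to minimize. We do not know whether two decisions suffice.
\item We consider one agent who maximizes expected utility. Game trees with several agents remain to be treated.
\end{itemize}

\section{Conclusions}

When the causal structure can switch, a variable may affect how much a decision matters without affecting which action is best. The core of a context isolates the second kind of influence. For one decision, it yields exact criteria for what an agent can have reason to observe and to control. For several decisions, no algorithm decides these questions in general, even if the agent forgets nothing.

\appendix
\section{Proofs}\label{app}

Appendix~\ref{app:poly} shows that the components of the link graph correspond to the irreducible factors of the expected advantage. Soundness and completeness of both criteria follow in Appendices~\ref{app:sound} and~\ref{app:complete}. The last two parts prove Theorems~\ref{th:time} and~\ref{th:undec}.

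\subsection{From Link Graphs to Polynomials}\label{app:poly}

\paragraph{Cores are well defined}
Let $\varphi\ne0$ be a function on a product set. A set $A$ of coordinates \emph{splits} if $\varphi(z)=g(z_A)h(z_{\bar A})$. Suppose $A$ and $B$ split. Freezing $\bar A$ at a point where $\varphi\neq0$ shows that $g$ splits along $B$, so $A\cap B$ splits. The splitting sets thus form a Boolean algebra, which gives the unique finest factorization.

The advantage is a linear form in the utility atoms, with coefficients in $\{0,\pm1\}$. Exactly one of its prime factors depends on utility atoms, since two such factors would give a product of degree two. The component of that factor is signed. Two choices of frozen values in Definition~\ref{def:core} give positive multiples of each other. Both have coefficients in $\{0,\pm1\}$, so they are equal. Therefore, when $\Phi_o\ne0$,
\[
\Phi_o=\gamma_o\,\sigma_o ,
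\]
where $\gamma_o\ne0$ is $\{0,1\}$-valued and no node occurs in both $\gamma_o$ and $\sigma_o$.

\paragraph{Worlds}
Fix the domains and the action set. A \emph{world} $\omega$ chooses an output for every row of every chance and utility node. The choices at one node are its \emph{mechanism}. A world determines the context of $D$, and the total utility $U^d(\omega)$ of each action $d$. Let $\one_o(\omega)$ indicate that the context is $o$.

To evaluate a trace in $\omega$, evaluate its inputs and look up the resulting row. This defines a valuation $z_\omega$, where an observed atom gets the bit $1$ if it evaluates to its recorded value. The value of an atom depends only on the mechanisms of its nodes. Moreover,
\begin{equation}\label{eq:eval}
\Phi_o(z_\omega)=\one_o(\omega)\bigl(U^a(\omega)-U^b(\omega)\bigr),
\qquad \Psi_a(z_\omega)=U^a(\omega).
\end{equation}
Indeed, by induction in topological order, each run agrees with the true values as long as the observed nodes take their recorded values. At the first observed node that does not, its atom is $0$, and both sides of the first equation vanish.

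\paragraph{Polynomials}
The parameters $\theta$ consist of one \emph{block} $\theta_V$ for each chance or utility node. We omit one probability from each row, so that every block ranges over a convex set with nonempty interior. Worlds are the parameters whose distributions are deterministic. A polynomial is \emph{block-affine} if it is affine in each block. The factors of a nonzero block-affine polynomial are block-affine and use disjoint blocks, since degrees in a block add.

Draw a world by sampling all rows independently according to $\theta$, and write $\ex{\varphi}=\EE\,\varphi(z_\omega)$. If no node occurs in both $\varphi$ and $\varphi'$, then $\ex{\varphi\varphi'}=\ex{\varphi}\ex{\varphi'}$. By \eqref{eq:eval},
\[
F_o:=\ex{\Phi_o}=\EE[\one_oU^a]-\EE[\one_oU^b].
\]
This polynomial is block-affine, since under a fixed action each node uses one row. An action $a$ is optimal in $o$ exactly when $F_o\ge0$ for every alternative $b$. If $\Phi_o\neq0$, then
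\begin{equation}\label{eq:factor}
F_o=\prod_j\ex{\Phi_j}=\ex{\gamma_o}\ex{\sigma_o},\qquad \ex{\gamma_o}\ge0 .
\end{equation}

Let $\mu$ be the number of modes. Call the domains \emph{large} if every ordinary node has more than $8\mu$ values. The \emph{status} of an ordinary node in a context is either ``hidden'' or ``observed with value $v$''.

\begin{lemma}[Realization]\label{lem:real}
Let the domains be large, and fix $a,b$. Take a set of atoms from one context, or from two contexts that give the same status to every ordinary node of these atoms. Let $W$ be a hidden node. For all valuations $z,\tilde z$ of these atoms and $\beta\in\{0,1\}$, there is a world $\omega(z,\tilde z,\beta)$ with the following properties.
\begin{enumerate}
\item[(i)] If $\beta=0$, it induces $z$. If $\beta=1$, it induces $\tilde z$ on the atoms containing $W$, and $z$ on the others.
\item[(ii)] The mechanism of a root depends only on the values that $z$ and $\tilde z$ give to its own atoms. The mechanism of $W$ depends only on $\beta$. All other mechanisms are fixed.
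\end{enumerate}
If no $W$ is specified, the same holds with $\beta=0$. We can also ensure that a given ordinary node never outputs a given value, unless it is observed with that value.
\end{lemma}

\begin{proof}
A hidden node has at most $4\mu$ traces in two contexts. Encode its pairs (trace, bit) injectively as values, avoiding the forbidden value. In a row that encodes the case and inputs of one of its traces, let the node output that trace, together with the OR of the input bits. The node $W$ uses $\beta$ in place of the OR. By induction, a trace $\tau$ of a hidden node evaluates to $(\tau,1)$ if $\beta=1$ and $\tau$ contains $W$, and to $(\tau,0)$ otherwise.

By the assumption on statuses, no parent is hidden in one of the traces and a constant in another. So distinct traces with the same root use distinct rows, and the construction is consistent. For each atom, fill in its row according to $z$ when all input bits are $0$, and according to $\tilde z$ otherwise. An observed root outputs its recorded value for the bit $1$, and another permitted value for the bit $0$. Fill the remaining rows with fixed permitted values.
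\end{proof}

\begin{lemma}[Factorization]\label{lem:fact}
Let the domains be large, and fix $a,b$.
\begin{enumerate}
\item[(i)] Let $\varphi$ be a payoff, an advantage, or a factor of an advantage. Then $\ex\varphi$ takes every value that $\varphi$ takes, and it depends on $\theta_V$ exactly when $V$ occurs in $\varphi$.
\item[(ii)] For each component of a link graph, $\ex{\Phi_j}$ is irreducible over $\mathbb R$.
\item[(iii)] If $\sigma_o,\sigma_{o'}$ are nonzero and $\ex{\sigma_o}=\lambda\ex{\sigma_{o'}}$ for a constant $\lambda$, then $\sigma_o=\pm\sigma_{o'}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The first claim follows from Lemma~\ref{lem:real}. If $V$ does not occur, then $\ex\varphi$ does not depend on $\theta_V$. Otherwise let $V$ be a node of an essential atom $\alpha$. Choose $z,z'$ that differ only at $\alpha$, with $\varphi(z)\ne\varphi(z')$. If $V$ is the root, use the worlds $\omega(z,z,0)$ and $\omega(z',z,0)$. If $V$ is hidden, take $W=V$ and use $\omega(z,z',0)$ and $\omega(z,z',1)$. In both cases the worlds differ only at $V$, and they induce $z$ and $z'$.

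(ii) The polynomial $\ex{\Phi_j}$ is a nonconstant factor of $F_o$. Suppose it is a product of two nonconstant polynomials. These use disjoint sets of nodes $A$ and $B$, which partition the nodes occurring in $\Phi_j$. Evaluating at $\omega(z,z,0)$ writes $\Phi_j$ as a function of the atoms rooted in $A$ times a function of the atoms rooted in $B$. Hence the roots of each prime factor lie on one side.

Suppose next that an essential atom $\alpha$ has its root on one side and a hidden node $W$ on the other. Choose $z,z'$ that differ only at $\alpha$, with $\Phi_j(z)\ne\Phi_j(z')$ and $\Phi_j(z)\ne0$. At the four worlds $\omega(z,\tilde z,\beta)$, with $\tilde z\in\{z,z'\}$ and $\beta\in\{0,1\}$, the values of $\ex{\Phi_j}$ are
\[
\begin{pmatrix}\Phi_j(z)&\Phi_j(z)\\ \Phi_j(z)&\Phi_j(z')\end{pmatrix}.
\]
The choice of $\tilde z$ affects only the root of $\alpha$, and $\beta$ affects only $W$. So the matrix has rank one, which is a contradiction.

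Every essential atom therefore has all its nodes on one side, and adjacent atoms lie on the same side. Since the component is connected, $A$ or $B$ is empty, again a contradiction.

(iii) By (i), $\lambda\neq0$ and the same nodes occur in both cores. Suppose one of them, $V$, is observed in $o$ with value $v$. The advantage $\Phi_o$ vanishes when all atoms rooted at $V$ are $0$. Since $V$ does not occur in $\gamma_o$, the same is true of $\sigma_o$. Thus $\ex{\sigma_o}$ vanishes at every world where $V$ never outputs $v$. If $V$ had a different status in $o'$, Lemma~\ref{lem:real} would give such a world with $\ex{\sigma_{o'}}\ne0$.

By symmetry, all ordinary nodes occurring in the cores have the same status in both contexts. Lemma~\ref{lem:real} then applies to the essential atoms of both cores together, and gives $\sigma_o=\lambda\sigma_{o'}$. The coefficients of both cores lie in $\{0,\pm1\}$, so $\lambda=\pm1$.
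\end{proof}

For a nonzero block-affine polynomial $F$, let $\mathcal I(F)$ be the set of its irreducible factors that take both signs on the parameter set. We use one fixed representative for each class of proportional polynomials. By \eqref{eq:factor} and Lemma~\ref{lem:fact}, $\ex{\sigma_o}$ is a constant times the product of $\mathcal I(F_o)$. So, for large domains and nonzero cores,
\begin{equation}\label{eq:same}
\mathcal I(F_o)=\mathcal I(F_{o'})\iff\sigma_o=\pm\sigma_{o'} .
\end{equation}

\subsection{Soundness}\label{app:sound}

\begin{proof}[Proof of Theorem~\ref{th:obs}, only if]
Suppose the criterion fails, and take any parameterization. Let $a$ be optimal in a context $o$ of $G$, and let $b$ be another action. The refinements $(o,x)$ with nonzero core all have the same core. By \eqref{eq:factor}, no two of the numbers $F_{o,x}$ have opposite signs. Their sum is $F_o\ge0$, so each is nonnegative. Hence $a$ is optimal in every refinement of $o$, and observing $X$ does not increase $V^*$.
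\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:int}, only if]
Suppose (a) and (b) both fail. We show that $V^*(\theta)=V^*(\theta')$ whenever $\theta$ and $\theta'$ differ only at $X$. By adding values of probability zero and using continuity, we may assume that the domains are large and all probabilities are positive. Then $\ex{\gamma_o}>0$ by Lemma~\ref{lem:real}. Consequently $F_o$ and $F_{o'}$ have the same sign, zero included, whenever $o$ and $o'$ have the same core.

Order the actions, and let $\pi$ choose the first action that is optimal under $\theta$ in each context. Take two worlds $\omega,\omega'$ that differ only at $X$. Let their contexts be $o,o'$, and put $a=\pi(o)$ and $b=\pi(o')$. We claim that $U^a(\omega)=U^b(\omega')$.

Since (a) fails, $U^b(\omega')=U^b(\omega)$. Suppose then that $U^a(\omega)\ne U^b(\omega)$, so that $a\neq b$. Let $k$ be the context of $G^*_{ab}$ containing $o$. By \eqref{eq:eval}, $\Phi_k(z_\omega)\ne0$. Since (b) fails, $\Phi_k(z_{\omega'})\ne0$ too, so $o'$ also lies in $k$. Thus $o$ and $o'$ have the same core for the pair $a,b$. Optimality gives $F_o\ge0\ge F_{o'}$, so both are zero. Both actions are then optimal in both contexts, and the tie-breaking rule forces $a=b$. This contradiction proves the claim.

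The utility that $\pi$ earns in a world therefore does not depend on the mechanism of $X$. So $\pi$ has the same value under $\theta'$ as under $\theta$, and $V^*(\theta')\ge V^*(\theta)$. Symmetry gives equality.
\end{proof}

\subsection{Completeness}\label{app:complete}

When the only actions are $a$ and $b$,
\begin{equation}\label{eq:value}
V^*=\tfrac12\bigl(\ex{\Psi_a}+\ex{\Psi_b}\bigr)+\tfrac12\sum_o|F_o| .
\end{equation}
The next lemma limits how such absolute values can cancel.

\begin{lemma}[No cancellation]\label{lem:kink}
Let $F_1,\dots,F_n$ be nonzero block-affine polynomials, and let $e_i$ be reals with $\sum_ie_i|F_i|=0$ on the parameter set. Then for every set $I$, the subsum over those $i$ with $\mathcal I(F_i)=I$ also vanishes identically.
\end{lemma}

\begin{proof}
Each $|F_i|$ is a polynomial times $\prod_{f\in\mathcal I(F_i)}|f|$. Grouping terms gives
\[
\sum_I\Gamma_I\prod_{f\in I}|f|=0,
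\]
where, for each $I$, the polynomial $\Gamma_I$ and the members of $I$ use pairwise disjoint blocks. We show that any identity of this form has all $\Gamma_I=0$, by induction on the number of distinct polynomials $f$. The case with none is trivial.

Fix one $f$, and let $B$ be the set of its blocks. Move from a generic interior point where $f>0$ to one where $f<0$, one block at a time. This gives a block in $B$, two values $y_0,y_1$ for it, and values $w$ for the other blocks, with $f(y_0,w)f(y_1,w)<0$. The inequality is an open condition, and it does not restrict the blocks outside $B$.

For any other $f'$ in the identity, the polynomial
\[
f(y_0,w)f'(y_1,w)-f(y_1,w)f'(y_0,w)
\]
is nonzero. Otherwise $f(y_0,w)$, which is irreducible and involves $y_0$, would divide $f'(y_0,w)$, and $f'$ would be proportional to $f$. All these polynomials $f,f'$ are affine along the segment from $y_0$ to $y_1$. So for generic $(y_0,y_1,w)$ in our open set, no $f'$ vanishes at the point of the segment where $f$ does.

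Near that point, the terms with $f\notin I$ are smooth along the segment. The remaining terms sum to
\[
|f|\cdot\sum_{I\ni f}\Gamma_I\prod_{f'\in I\setminus\{f\}}|f'| .
\]
The second factor uses no block of $B$, so it is constant on the segment. Since $|f|$ has a kink there, the second factor must be zero. This holds for a dense set of values of the blocks outside $B$, and hence for all values. By induction, $\Gamma_I=0$ whenever $f\in I$. The induction hypothesis then applies to the remaining terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:obs}, if]
Take large domains and only the two actions given by the criterion. Let $F,F'$ be the polynomials of two refinements of $o$ with different nonzero cores $\sigma,\sigma'$. If $FF'<0$ somewhere, then $\sum_x|F_{o,x}|>|F_o|$ there, and \eqref{eq:value} gives an observation incentive.

Suppose instead that $FF'\ge0$ everywhere. Then $|F|+|F'|-|F+F'|=0$. If $\mathcal I(F)\ne\mathcal I(F')$, one of these sets differs from $\mathcal I(F+F')$, and Lemma~\ref{lem:kink} makes $F$ or $F'$ vanish. So the sets are equal, and \eqref{eq:same} gives $\sigma'=-\sigma$. By \eqref{eq:factor}, $FF'\le0$ everywhere. Then $FF'$ is the zero polynomial, which is impossible.
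\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:int}, if]
Suppose no parameterization has an intervention incentive on $X$. Then $V^*$ never depends on $\theta_X$, since otherwise the worse of two mechanisms could be improved. Take large domains. With the single action $a$ we have $V^*=\ex{\Psi_a}$, so (a) fails by Lemma~\ref{lem:fact}(i).

Now take two actions $a,b$. By \eqref{eq:value}, $\sum_o|F_o|$ does not depend on $\theta_X$. Let $F'_o$ be $F_o$ with $\theta_X$ replaced by a fresh block of variables. Then
\[
\sum_o|F_o|-\sum_o|F'_o|=0,
\]
where we omit zero terms. If a member of some $\mathcal I(F_o)$ involved $\theta_X$, the corresponding subsum would contain only terms with a plus sign, contrary to Lemma~\ref{lem:kink}. So no $\ex{\sigma_o}$ depends on $\theta_X$, and $\mathcal I(F'_o)=\mathcal I(F_o)$.

Fix a nonzero core $\sigma$. Let $k$ and $\bar k$ be the sets of contexts with cores $\sigma$ and $-\sigma$. The first is a context of $G^*_{ab}$, and the second may be empty. By Lemma~\ref{lem:kink} and \eqref{eq:same}, $\sum_{o\in k\cup\bar k}|F_o|$ does not depend on $\theta_X$. Multiplying by the sign of $\ex\sigma$ shows the same for $\sum_{o\in k}F_o-\sum_{o\in\bar k}F_o$. Evaluating at worlds, we find that
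\[
(\one_k-\one_{\bar k})(U^a-U^b)
\]
does not depend on the mechanism of $X$.

Since (a) fails, $U^a-U^b$ does not depend on that mechanism either. So wherever $U^a\ne U^b$, changing the mechanism preserves $\one_k-\one_{\bar k}$, and hence preserves $\one_k$. Thus $\one_k(U^a-U^b)$ does not depend on the mechanism of $X$. By Lemma~\ref{lem:fact}(i), applied to $G^*_{ab}$, the node $X$ does not occur in $\Phi_k$. The reduced context that collects the zero cores has expected advantage $0$, hence advantage $0$. So (b) fails.
\end{proof}

\subsection{Running Time}

\begin{proof}[Proof of Theorem~\ref{th:time}]
We need one pair of actions for each pair of types, and one context for each case of $D$. For an ordinary $X$ in Theorem~\ref{th:obs}, we also need a second value of $X$. Each context has at most $2\mu$ traces per node, stored as labelled subgraphs.

Replace the utility atoms by one finite coordinate that names a utility atom, and let $\Phi_o$ return the coefficient of that atom. All essential utility atoms lie in one prime factor, so this preserves the factorization. The resulting function has a decision tree of polynomial size. It queries the switch atoms of the two runs, which have at most $\mu^2$ outcomes. It then queries the observed atoms, stopping at the first $0$, and finally the new coordinate. If the input is an explicit tree, we follow it once for $a$ and once for $b$ in place of enumerating modes, with one more query if $X$ is to be observed. Payoffs and reduced graphs are handled in the same way.

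Restrictions and pairwise products of decision trees can be formed in polynomial time. Two trees compute the same function exactly when all compatible leaves agree. So we can test essentiality, signs and equality of cores, once the prime factors are known.

To find the prime factors of $\Phi\ne0$, fix $z^\circ$ with $\Phi(z^\circ)\ne0$. A set $A$ splits exactly when
\[
\Phi(z)\,\Phi(z^\circ)=\Phi(z_A,z^\circ_{\bar A})\,\Phi(z^\circ_A,z_{\bar A})\quad\text{for all }z,
\]
which is an equality of trees. Start with all coordinates frozen at $z^\circ$, and release them one at a time, maintaining the finest splitting partition of the released coordinates. After a release, each part that does not contain the new coordinate was already a part before, because its factor is unchanged. So we keep the old parts that still split, and merge the others with the new coordinate. This takes quadratically many tests.
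\end{proof}

\subsection{Undecidability}

A \emph{base network} is a switching CID graph with only chance nodes. Let $Y$ be a Boolean function of its switches, and let $O$ be an ordinary node or a function of the switches. Put
\[
\adv(Y\mid O)=\EE\,\bigl|\EE[(-1)^Y\mid O]\bigr| ,
\]
and write $\adv(Y)$ if $O$ is constant. We use two kinds of \emph{tests} on a parameterization of the base network:
\begin{itemize}
\item \emph{event tests} $P(E)<P(E')$, for events determined by the switches;
\item \emph{guessing tests} $\adv(Y\mid O)<\adv(Y'\mid O')$.
\end{itemize}
A \emph{coin} is a parentless binary switch. Its \emph{bias} is its probability of being $1$.

\begin{lemma}[Tests become incentives]\label{lem:tests}
From a base network and a finite list of tests, one can construct a graph with perfect recall and one utility node that admits an observation incentive for a given coin exactly when some parameterization passes all the tests. The same holds for intervention incentives.
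\end{lemma}

\begin{proof}
Repeat tests until there are $2^h$ of them. Add coins $K_1,\dots,K_{h+1}$ and $R$, and decisions $D_1,\dots,D_{h+2}$ with types $t_i\in\{0,1\}$. Each $D_i$ observes all earlier actions and $K_1,\dots,K_{i-1}$. For $2\le i\le h+1$, it also observes $K_i$ if $t_{i-1}=K_{i-1}$. We ask whether $D_1$ gains by observing $K_1$.

The coins $K_1,\dots,K_h$ select a test, and $(K_{h+1},t_{h+1})$ selects an ending:
\begin{center}
\begin{tabular}{c|l|l}
$(K_{h+1},t_{h+1})$ & event test & guessing test\\\hline
$(0,0)$ & win & guess $R$ from $R$\\
$(0,1)$ & lose & guess $R$ from nothing\\
$(1,0)$ & win if and only if $E$ & guess $Y$ from $O$\\
$(1,1)$ & win if and only if $E'$ & guess $Y'$ from $O'$
\end{tabular}
\end{center}
To guess $Y$ from $O$ means that $D_{h+2}$ also observes $O$, and wins exactly when $t_{h+2}=Y$. The utility node has the cases win and lose, and no active parents. Recall is perfect with and without the link $K_1\to D_1$.

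Take any parameterization, and let $\delta$ be the utility of winning minus that of losing. For a given test, let $v_{kt}$ be the optimal value of the ending $(k,t)$. It does not depend on the earlier history, which is independent of $R$ and of the base network. The gain from observing $K_{h+1}$ is positive exactly when $D_{h+1}$ has actions of both types, the bias of $K_{h+1}$ lies in $(0,1)$, and
\[
(v_{00}-v_{01})(v_{11}-v_{10})>0 .
\]
For an event test, the product is $\delta^2(P(E')-P(E))$. For a guessing test, it is $0$ if $D_{h+2}$ has only one type, because then $v_{00}=v_{01}$. If $D_{h+2}$ has both types, guessing $Y$ from $O$ is worth the mean of the two utilities plus $|\delta|\adv(Y\mid O)/2$. The product is then
\[
\tfrac14\delta^2\,(1-\adv(R))\,\bigl(\adv(Y'\mid O')-\adv(Y\mid O)\bigr).
\]
In every case, a positive gain implies that the test is passed.

For $i\le h$, fix $K_1,\dots,K_{i-1}$, and let $g_k\ge0$ be the gain from observing $K_{i+1}$ when $K_i=k$. Given $K_i=k$, choosing type $k$ is worth $g_k$ more than choosing the other type. So the gain from observing $K_i$ is
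\[
\min_{k\in\{0,1\}}P(K_i=k)\,g_k
\]
if $D_i$ has both types, and $0$ otherwise. By induction, a positive gain from $K_1$ implies that all tests are passed. Conversely, if all tests are passed, the gain is positive when the added coins are fair, all types are available and $\delta=1$.

For intervention incentives, add a coin $K_0$ that every decision observes, and let $D_1$ observe $K_1$ exactly when $K_0=1$. Then $V^*$ is affine in the bias of $K_0$, and its slope is the gain from $K_1$.
\end{proof}

\begin{lemma}[Polynomial inequalities]\label{lem:poly}
Take a finite system of strict polynomial inequalities, with rational coefficients, in the biases of some coins. There are event tests on these coins and finitely many further coins with the following property. The further biases can be chosen to pass the tests exactly when the given biases lie in $(0,1)$ and satisfy the system.
\end{lemma}

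\begin{proof}
For every coin $C$, impose $P(\emptyset)<P(C=0)$ and $P(\emptyset)<P(C=1)$. We can then work with the odds $r=P(C=1)/P(C=0)$. The test $P(C=1,C'=0)<P(C=0,C'=1)$ says $r<r'$. Comparing $P(C=1)$ with $P(C=0)$ compares $r$ with $1$.

Substitute $r/(1+r)$ for each bias and clear denominators. Each inequality becomes $f(r)<g(r)$, where $f$ and $g$ are sums of monomials with coefficient $1$, with repetitions allowed. Write each monomial as a product of the factor $1$ and its variables. Replace every occurrence of a factor by the odds of a fresh coin. Require these odds to be larger than the factor they replace in $f$, and smaller in $g$. The new inequality implies the old one. By continuity, it can be satisfied whenever the old one holds.

The new monomials are products over disjoint nonempty sets of coins. Among the fresh coins of this inequality, the probability that exactly a given set shows $1$ is the product of its odds, times a common positive constant. So the new inequality is an event test.
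\end{proof}

The next lemma uses a \emph{triangle}. This is a base network with parentless ordinary nodes $A_1,A_2,A_3$ and binary switches $S_1,S_2,S_3$, where $S_i$ has active parents $A_i$ and $A_{i+1}$, with indices modulo $3$.

\begin{lemma}[Integrality]\label{lem:int}
Let $0<x\le1$ and $\eta\ge0$. Suppose a triangle satisfies
\[
\EE\,\bigl|P(S_i=1\mid A_j)-x\bigr|\le\eta\quad\text{for all $i$ and $j\in\{i,i+1\}$},
\]
and $P(S_1=S_2=S_3=1)\ge x^2-\eta$. Then $1/x$ is within $35\eta/x^3$ of an integer.
\end{lemma}

\begin{proof}
Let $w_i(u,v)=P(S_i=1\mid A_i=u,A_{i+1}=v)$, and let $p_i(u)$ and $q_i(v)$ be its averages over the other argument. Put
\[
w'_i(u,v)=w_i(u,v)\,\min\{1,x/p_i(u)\}\,\min\{1,x/q_i(v)\},
\]
reading $x/0$ as $\infty$. All one-sided averages of $w'_i$ are at most $x$, and
\[
\EE(w_i-w'_i)\le\EE(p_i-x)^++\EE(q_i-x)^+\le2\eta .
\]
Define matrices $T_i(u,v)=\sqrt{P(A_i=u)}\,w'_i(u,v)\sqrt{P(A_{i+1}=v)}$. Then
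\[
\operatorname{tr}(T_1T_2T_3)=\EE[w'_1w'_2w'_3]\ge x^2-7\eta .
\]
By Cauchy--Schwarz, $|\EE[w'_ifg]|^2\le\EE[w'_if^2]\,\EE[w'_ig^2]\le x^2\,\EE f^2\,\EE g^2$ for all $f(A_i)$ and $g(A_{i+1})$. So the singular values of $T_i$ are at most $x$. Their squares sum to $\EE[(w'_i)^2]\le x$.

H\"older's inequality for Schatten norms gives $\operatorname{tr}(T_1T_2T_3)\le\|T_1\|_3\|T_2\|_3\|T_3\|_3$. Hence some $T_i$ has $\|T_i\|_3^3\ge x^2-7\eta$. Write its singular values as $xs_l$ with $s_l\in[0,1]$, and put $\rho=7\eta/x^3$. Then
\[
1/x-\rho\le\sum_ls_l^3\le\sum_ls_l^2\le1/x .
\]
The distance from $s_l^2$ to $\{0,1\}$ is at most $2s_l^2(1-s_l^2)\le4(s_l^2-s_l^3)$. So $\sum_ls_l^2$ is within $4\rho$ of an integer, and $1/x$ is within $5\rho$ of that integer.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:undec}]
(a) Every recursively enumerable set is Diophantine \cite{Mat}. After shifting variables, there is therefore a fixed $p\in\mathbb Z[y_0,\dots,y_m]$ for which the following is undecidable: given $n\ge2$, are there integers $n_1,\dots,n_m\ge2$ with $p(n,n_1,\dots,n_m)=0$? Let $\bar p$ be $p$ with its coefficients replaced by their absolute values. Put $\Lambda(y)=\sum_i\partial_i\bar p(y_0+1,\dots,y_m+1)$.

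The base network has coins $X_0,\dots,X_m$ with biases $x_i=1/y_i$, a coin $J$ with bias $(1+e)/2$, and a coin $H$ with bias $(1-\varepsilon)/2$. It also has $m$ triangles, and a parentless switch $Z$ with domain $\mathbb Z/n\mathbb Z$. We impose three groups of conditions.
\begin{enumerate}
\item $|e|<\varepsilon$, all $x_i<2/3$, $|p(y)|<1/2$, and $70\,\varepsilon\,(1+\Lambda(y))\sum_iy_i^3<1/2$.
\item In triangle $i$, for $1\le i\le m$, we require $P(S_1=S_2=S_3=1)>x_i^2-\varepsilon$. For each of its switches $S$ and each parent $A$ of $S$, we require $\adv(Y\mid A)<\varepsilon$. Here $Y=S$ if $J=1$, and $Y=1-X_i$ if $J=0$.
\item $\adv(J\mid Z+J \bmod n)<\varepsilon$ and $|P(Z=0)-x_0|<\varepsilon$.
\end{enumerate}
The first group is handled by Lemma~\ref{lem:poly}, after clearing denominators. It gives $\adv(H)=\varepsilon$, so the bounds on $\adv$ are guessing tests. To compare the probability of an event with a polynomial, we require the bias of a fresh coin to lie strictly between them.

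Suppose the equation has a solution, and put $n_0=n$. Take $x_i=1/n_i$, $e=0$ and $Z$ uniform. In triangle $i$, let each $A_j$ be uniform on $n_i$ values, and let each switch indicate that its parents are equal. Every bounded $\adv$ is then $0$, and all three switches equal $1$ with probability $x_i^2$. All tests can be passed with a small enough $\varepsilon>0$.

Conversely, suppose all tests are passed. In group 2, write $d=P(S=1\mid A)$. Then
\[
\EE[(-1)^Y\mid A]=(x_i-d)+e\,(1-x_i-d),
\]
so $\EE|d-x_i|<2\varepsilon$. By Lemma~\ref{lem:int}, $y_i$ is within $70\varepsilon y_i^3$ of an integer $n_i$, for $1\le i\le m$.

In group 3, write $\pi_t=P(Z=t)$. The guessing test says
\[
\tfrac12\sum_t\bigl|(\pi_t-\pi_{t-1})-e\,(\pi_t+\pi_{t-1})\bigr|<\varepsilon .
\]
Going around the cycle gives $\max_t\pi_t-\min_t\pi_t\le\frac12\sum_t|\pi_t-\pi_{t-1}|<2\varepsilon$. Hence $|x_0-1/n|<3\varepsilon$. Group 1 gives $3\varepsilon<x_0/2$, so $n<2y_0$ and $|y_0-n|<6\varepsilon y_0^2\le70\varepsilon y_0^3$.

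With $n_0=n$, group 1 now yields $|y_i-n_i|<1/(2+2\Lambda(y))$ for all $i$. Since $y_i>3/2$, every $n_i$ is at least $2$. By the mean value theorem, $|p(n_0,\dots,n_m)-p(y)|<1/2$. The integer $p(n_0,\dots,n_m)$ thus has absolute value below $1$, so it is $0$.

Lemma~\ref{lem:tests} completes the reduction. The nodes and the number of tests do not depend on $n$. Only the domain of $Z$ and the cases that refer to it vary, so the DAG can be taken to be fixed.

(b) By Mn\"ev's theorem, it is complete for the existential theory of the reals to decide whether points in the plane can realize a prescribed nonzero orientation for every triple; see \cite{Matousek}. After a translation, we may take all coordinates to be positive and regard them as odds of coins. Each orientation is a strict inequality with three quadratic monomials on each side. The proof of Lemma~\ref{lem:poly} turns it into a bounded number of event tests, each on a bounded number of coins. The construction of Lemma~\ref{lem:tests} is then a binary decision tree of depth $2h+O(1)$, where $h$ is logarithmic in the number of tests. It has polynomial size, perfect recall, and no coin repeated on a branch.
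\end{proof}

\end{document}
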